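# A Short Proof of the MMD Guarantee for Mixtures Learned on Imperfect Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-modal dataset can be synthesized by clustering it, fitting one generator per cluster and mixing the generators. Faul et al. (2026) bound the error of this procedure in Maximum Mean Discrepancy (MMD) when a fraction $\epsilon_n$ of each cluster is misclassified. We give a self-contained proof of their bound from the triangle inequality and one variance computation. The same few lines give a stronger guarantee, because the empirical measures of any partition, correct or not, average to the empirical measure of the whole sample. With $J$ clusters, $n$ observations and optimization slack $\chi_n$, weights computed from the data achieve expected error at most $2\epsilon_n+\chi_n+(1+\sqrt J)/\sqrt n$. The coefficient of $\epsilon_n$ is half the original one and is optimal.

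## 1 Introduction

Mixtures of generative models let each generator concentrate on one part of a complex distribution. The parts are usually found by a clustering algorithm, so each generator is trained on some points that belong elsewhere. It is natural to ask what these mistakes cost.

Faul et al. (2026) answer this question in their Corollary 3.5, the main theoretical result accompanying their BIRD algorithm. Their proof introduces an auxiliary minimum-MMD estimator on each true cluster and compares it with the fitted generator through a perturbation inequality. It then constructs weights by solving a further estimation problem on a simulated sample. Both stages invoke a generalization theorem of Chérief-Abdellatif & Alquier (2022).

We show that the auxiliary estimators, the simulated sample and the generalization theorem can all be removed. The error is controlled by one quantity per cluster: the distance $D_i$ from the estimated cluster to the true component. The true weights pay for $D_i$ twice, and the observed cluster proportions pay for it once.

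This note makes three contributions:

1. We prove both inequalities of Faul et al., under their assumptions and with no loss in any constant. Appendix A contains the entire proof.
2. The same argument gives a sharper bound for weights that can be computed from the data, with no balance condition on the clusters.
3. We show that no choice of weights improves the coefficient of the misclassification rate in that bound.

## 2 Related work

The analysis of minimum-distance estimators by the triangle inequality is classical. For the MMD (Gretton et al., 2012), generalization bounds are given by Briol et al. (2019, Theorem 1) and Chérief-Abdellatif & Alquier (2022, Theorem 3.1). Two elementary estimates below come from this line of work: the variance bound for an empirical measure, and the fact that replacing a fraction $\epsilon$ of a sample moves its empirical measure by at most $2\epsilon$. The latter underlies Proposition 3.5 of Chérief-Abdellatif & Alquier. We prove both here.

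Other works study estimation after clustering. Auray et al. (2015) control component density estimates in terms of a misclassification probability, and Acs et al. (2018) train private generators on clusters. Locatello et al. (2018, Lemma 1) bound the $f$-divergence of a mixture by a weighted sum over the cells of a partition, each weighted by its mass. This is the closest precedent for our second bound, which applies the same decomposition to the empirical measure. Choosing weights by minimizing the MMD is studied by Rezaei et al. (2025) and Allen et al. (2025).

The only earlier proof of the result that we know is that of Faul et al. (2026). We keep their view of misclassified points as contamination. Part (a) of our Theorem 3.4 also keeps their componentwise use of convexity and shortens the rest. Part (b) takes a different route, which never bounds the distance between a fitted generator and its true component. Table 1 summarizes the differences.

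| Argument | No auxiliary estimator or sample | No imported risk bound | Weights computable from data | Coefficient of $\epsilon_n$ |
|---|:-:|:-:|:-:|:-:|
| Faul et al. (2026) | ✗ | ✗ | ✗ | 4 |
| Theorem 3.4(a) | ✓ | ✓ | ✗ | 4 |
| Theorem 3.4(b) | ✓ | ✓ | ✓ | 2 |

Table 1: Ingredients and conclusions of the proofs.

## 3 Learning a mixture from clustered data

Let $P_{\rm mix}=\sum_{i=1}^J\lambda_iP_i$ be a mixture of probability distributions on $\mathcal X$. Let $(x_j,z_j)_{j\in[n]}$ be i.i.d., where the latent label $z_j$ equals $i$ with probability $\lambda_i$, and $x_j$ has law $P_{z_j}$ given $z_j$. Write $z=(z_1,\dots,z_n)$ and $\hat P=\frac1n\sum_j\delta_{x_j}$.

Let $k$ be a measurable positive semidefinite kernel with $|k|\le1$. For finite signed measures, put

$$\langle\nu,\nu'\rangle=\iint k\,d\nu\,d\nu',\qquad \|\nu\|=\langle\nu,\nu\rangle^{1/2}.$$

Then $\|\cdot\|$ is a seminorm, $\|\delta_x\|\le1$, and $\mathrm{MMD}_k(P,Q)=\|P-Q\|$. We do not need $k$ to be characteristic.

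### 3.1 Guarantees on imperfect clusters

**Clusters and generators.** The true clusters are $C_i=\{j:z_j=i\}$, of sizes $n_i$. The estimated clusters $\tilde C_1,\dots,\tilde C_J$ partition $[n]$ and may depend on the data in any measurable way. As in Faul et al., $|\tilde C_i|=n_i$. For $n_i>0$, let

$$\hat P_i=\frac1{n_i}\sum_{j\in C_i}\delta_{x_j},\qquad \tilde P_i=\frac1{n_i}\sum_{j\in\tilde C_i}\delta_{x_j}.$$

A generator $Q_i$ is chosen measurably from a family $\{P_\theta:\theta\in\Theta_i\}$. For a probability vector $w$, write $Q_w=\sum_iw_iQ_i$. The cluster proportions are $p_i=n_i/n$.

On an empty cluster, $Q_i$ is arbitrary. We set $1/\sqrt0=\infty$ and omit terms of weight zero from all sums.

The following are Assumptions 3.2–3.4 of Faul et al. The numbers $\epsilon_n,\chi_n\ge0$ are deterministic.

**Assumption 3.1** *Each $P_i$ belongs to $\{P_\theta:\theta\in\Theta_i\}$.*

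**Assumption 3.2** *For each $i$, $|C_i\triangle\tilde C_i|\le2\epsilon_nn_i$.*

**Assumption 3.3** *For each nonempty cluster, $\|Q_i-\tilde P_i\|\le\inf_{\theta\in\Theta_i}\|P_\theta-\tilde P_i\|+\chi_n$.*

In words, the families contain the true components, at most a fraction $\epsilon_n$ of each cluster is replaced, and training is optimal up to $\chi_n$.

**Theorem 3.4** *Suppose that Assumptions 3.1–3.3 hold.*

*(a) The true weights satisfy, almost surely,*

$$\mathbb E\big[\|Q_\lambda-P_{\rm mix}\|\;\big|\;z\big]\le4\epsilon_n+\chi_n+2\sum_{i=1}^J\frac{\lambda_i}{\sqrt{n_i}}.$$

*(b) Let $w$ be either the vector $p$ of cluster proportions or a measurable minimizer of $\|Q_w-\hat P\|$ over probability vectors. Then*

$$\mathbb E\|Q_w-P_{\rm mix}\|\le2\epsilon_n+\chi_n+\frac{1+\sum_{i}\sqrt{\lambda_i}}{\sqrt n}\le2\epsilon_n+\chi_n+\frac{1+\sqrt J}{\sqrt n}.$$

The original statement needs one comment. It contains $\mathbb E(1/\sqrt{n_i})$, which is infinite under i.i.d. sampling when $0<\lambda_i<1$, since the cluster can be empty. Faul et al. work with nonempty clusters and treat their sizes as fixed in part of the proof. To cover every reading, we allow conditioning on any event $A$ of positive probability that is determined by $z$. The sure event gives the statement as printed. One may also take $A=\{\min_in_i>0\}$, or prescribe all the sizes.

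**Corollary 3.5 (Faul et al., 2026)** *Suppose that Assumptions 3.1–3.3 hold, and let $\mathbb E_A$ and $\mathbb P_A$ denote conditioning on $A$. There are weights $\tilde\lambda$ such that*

$$\mathbb E_A\|Q_{\tilde\lambda}-P_{\rm mix}\|\le B_n:=4\epsilon_n+\sum_{i=1}^J4\lambda_i\,\mathbb E_A\Big(\frac1{\sqrt{n_i}}\Big)+\chi_n+\frac2{\sqrt n},$$

*and, for every $0<\gamma<1$,*

$$\mathbb P_A\left(\|Q_{\tilde\lambda}-P_{\rm mix}\|\le\frac4\gamma\Big(\epsilon_n+\frac{\chi_n}4+\frac1{2\sqrt n}+\sum_{i=1}^J\mathbb E_A\Big(\frac{\lambda_i}{\sqrt{n_i}}\Big)\Big)\right)\ge1-\gamma.$$

Appendix A proves the theorem and the corollary.

**Remark 3.6** *The corollary asserts only that suitable weights exist, and we take $\tilde\lambda=\lambda$. The weights in the original proof also require $\lambda$, since they are fitted to a sample simulated from $Q_\lambda$. Appendix B shows that the corollary holds for those weights too. It also holds for the weights of Theorem 3.4(b) whenever $\mathbb P(A)\ge1/4$.*

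For fixed $J$ and $\epsilon_n,\chi_n=\mathcal O(n^{-1/2})$, Faul et al. deduce the rate $n^{-1/2}$ when every cluster contains a fixed positive fraction of the sample. Theorem 3.4(b) gives this rate uniformly in $\lambda$, however rare some components are. Its dependence on $\epsilon_n$ cannot be improved over the class of kernels considered.

**Proposition 3.7** *Let $0<t<2\epsilon<1$. There is a model with $J=2$ and a characteristic kernel, satisfying Assumptions 3.1–3.3 with $\epsilon_n=\epsilon$ and $\chi_n=0$, in which*

$$\liminf_{n\to\infty}\ \mathbb E\min_w\|Q_w-P_{\rm mix}\|\ge t.$$

The example is in Appendix C.

## 4 Discussion

A misclassified point has two effects in the original analysis: it moves the training sample away from the true component, and it makes that sample harder to fit. When clusters are weighted by their sizes, the first effect cancels exactly, because a point that leaves one cluster enters another. Only the second effect remains, which is why $4\epsilon_n$ becomes $2\epsilon_n$.

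The kernel enters the proof only through the bound $\|\delta_x\|\le1$ and the sampling estimate (1) below. The argument therefore applies to other seminorms for which such estimates are available. Like the original result, it concerns generators fitted to a given approximate clustering, and does not establish convergence of the iterative BIRD algorithm.

## References

Gergely Acs, Luca Melis, Claude Castelluccia, and Emiliano De Cristofaro. Differentially private mixture of generative neural networks. *IEEE Transactions on Knowledge and Data Engineering*, 31(6):1109–1121, 2018.

Sam Allen, David Ginsbourger, and Johanna Ziegel. Efficient pooling of predictions via kernel embeddings. *Transactions on Machine Learning Research*, 2025.

Stéphane Auray, Nicolas Klutchnikoff, and Laurent Rouvière. On clustering procedures and nonparametric mixture estimation. *arXiv:1502.01999*, 2015.

François-Xavier Briol, Alessandro Barp, Andrew B. Duncan, and Mark Girolami. Statistical inference for generative models with maximum mean discrepancy. *arXiv:1906.05944*, 2019.

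Badr-Eddine Chérief-Abdellatif and Pierre Alquier. Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, 28(1):181–213, 2022.

Antoine Faul, Xiao Zhou, Ossi Räisä, Mihaela van der Schaar, and Cem Tekin. Modelling complex tabular datasets with a mixture of diverse generative models. *Transactions on Machine Learning Research*, 2026.

Arthur Gretton, Karsten M. Borgwardt, Malte J. Rasch, Bernhard Schölkopf, and Alexander Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

Francesco Locatello, Damien Vincent, Ilya Tolstikhin, Gunnar Rätsch, Sylvain Gelly, and Bernhard Schölkopf. Competitive training of mixtures of independent deep generative models. *arXiv:1804.11130*, 2018.

Parham Rezaei, Farzan Farnia, and Cheuk Ting Li. Be more diverse than the most diverse: Optimal mixtures of generative models via mixture-UCB bandit algorithms. In *Proc. 13th International Conference on Learning Representations (ICLR)*, 2025.

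## A Proof of Theorem 3.4 and Corollary 3.5

Let $\hat R$ be the empirical measure of i.i.d. draws $y_1,\dots,y_m$ from a distribution $R$. The terms $\delta_{y_j}-R$ are independent and centered, so their cross products have mean zero. Hence

$$\big(\mathbb E\|\hat R-R\|\big)^2\le\mathbb E\|\hat R-R\|^2=\frac{\mathbb E\,k(y_1,y_1)-\|R\|^2}{m}\le\frac1m.\tag{1}$$

For a nonempty cluster, put $D_i=\|\tilde P_i-P_i\|$. The measure $n_i(\tilde P_i-\hat P_i)$ is a sum of $|C_i\triangle\tilde C_i|$ terms $\pm\delta_{x_j}$, so $\|\tilde P_i-\hat P_i\|\le2\epsilon_n$ by Assumption 3.2. Given $z$, the points of the true cluster $C_i$ are i.i.d. from $P_i$, so (1) applies to $\hat P_i$. This gives the first inequality below. The second is Assumption 3.3 with the competitor $P_i$, which Assumption 3.1 allows:

$$\mathbb E[D_i\mid z]\le2\epsilon_n+\frac1{\sqrt{n_i}},\qquad\|Q_i-\tilde P_i\|\le D_i+\chi_n.\tag{2}$$

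**Part (a).** If a cluster with $\lambda_i>0$ is empty, the bound is infinite. Otherwise,

$$\|Q_\lambda-P_{\rm mix}\|\le\sum_i\lambda_i\big(\|Q_i-\tilde P_i\|+D_i\big)\le\chi_n+2\sum_i\lambda_iD_i,$$

and we take expectations given $z$, using (2). ∎

**Corollary 3.5.** Take $\tilde\lambda=\lambda$. Averaging (a) over $A$ bounds the expected error by $B_n$. The threshold in the second assertion equals $B_n/\gamma$, so that assertion is Markov's inequality. ∎

**Part (b).** The estimated clusters partition the sample, so $\sum_ip_i\tilde P_i=\hat P$. For either choice of $w$, therefore,

$$\|Q_w-\hat P\|\le\|Q_p-\hat P\|=\Big\|\sum_ip_i(Q_i-\tilde P_i)\Big\|\le\chi_n+\sum_ip_iD_i.$$

By the triangle inequality and (2),

$$\mathbb E\big[\|Q_w-P_{\rm mix}\|\;\big|\;z\big]\le2\epsilon_n+\chi_n+\sum_i\frac{\sqrt{n_i}}n+\mathbb E\big[\|\hat P-P_{\rm mix}\|\;\big|\;z\big].\tag{3}$$

Take expectations. The last term contributes at most $1/\sqrt n$ by (1). Cauchy–Schwarz gives $\mathbb E\sqrt{n_i}\le\sqrt{n\lambda_i}$ and $\sum_i\sqrt{\lambda_i}\le\sqrt J$. ∎

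## B Other choices of weights

We verify the two claims of Remark 3.6. In each case it suffices to bound the expected error by $B_n$, since Markov's inequality then gives the probability bound.

**Simulated weights.** Given the data and the generators, let $\hat R$ be the empirical measure of $n$ fresh draws from $Q_\lambda$. Faul et al. choose $\tilde\lambda$ to minimize $\|Q_w-\hat R\|$ over probability vectors $w$. Since $\lambda$ is a competitor,

$$\|Q_{\tilde\lambda}-Q_\lambda\|\le\|Q_{\tilde\lambda}-\hat R\|+\|\hat R-Q_\lambda\|\le2\|\hat R-Q_\lambda\|.$$

By (1), applied conditionally, this adds at most $2/\sqrt n$ to the bound in (a). The total is at most $B_n$.

**Weights computed from the data.** If $\mathbb P(A)\ge1/4$, then $\mathbb E_AY\le4\,\mathbb EY$ for every $Y\ge0$. The second-moment bound in (1) thus gives $\mathbb E_A\|\hat P-P_{\rm mix}\|\le2/\sqrt n$. Likewise, $m_i:=\mathbb E_An_i\le4n\lambda_i$. When $m_i>0$, two uses of Jensen's inequality give

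$$\frac{\mathbb E_A\sqrt{n_i}}n\le\frac{\sqrt{m_i}}n\le\frac{4\lambda_i}{\sqrt{m_i}}\le4\lambda_i\,\mathbb E_A\Big(\frac1{\sqrt{n_i}}\Big).$$

When $m_i=0$, the left side vanishes. Averaging (3) over $A$ now gives the bound $B_n$, even with $2\epsilon_n$ in place of $4\epsilon_n$. ∎

## C Proof of Proposition 3.7

Let $\mathcal X=\{(1,0),(-1,0),(0,1)\}$ and $k(x,y)=x\cdot y$. Then $|k|\le1$, and the MMD is the Euclidean distance between means. The three points are affinely independent, so $k$ is characteristic.

Take $P_1=\delta_{(1,0)}$, $P_2=\delta_{(-1,0)}$ and $\lambda=(\frac12,\frac12)$, so that $P_{\rm mix}$ has mean zero. Let $G_1$ and $G_2$ be the distributions on $\mathcal X$ with means $(1-2\epsilon,t)$ and $(-1+2\epsilon,t)$. They exist because $t>0$ and $|1-2\epsilon|+t<1$. The $i$th family is $\{P_i,G_i\}$, and $Q_i$ is an exact minimizer in Assumption 3.3.

Form the estimated clusters by moving $m=\lfloor\epsilon\min(n_1,n_2)\rfloor$ indices from each true cluster to the other. This preserves the sizes and satisfies Assumption 3.2.

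Almost surely $m/n_i\to\epsilon$, so the means of $\tilde P_1$ and $\tilde P_2$ tend to $(1-2\epsilon,0)$ and $(-1+2\epsilon,0)$. Hence $\|G_i-\tilde P_i\|\to t$, while $\|P_i-\tilde P_i\|\to2\epsilon>t$. Almost surely, then, $Q_1=G_1$ and $Q_2=G_2$ for all large $n$. In that case the mean of every $Q_w$ has second coordinate $t$, so $\min_w\|Q_w-P_{\rm mix}\|\ge t$. Fatou's lemma completes the proof. ∎
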